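\documentclass[11pt]{article}
\usepackage{amsmath, amsthm, amsfonts, amssymb, fullpage, indentfirst, cite}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Sym}{\operatorname{Sym}}

\begin{document}

\title{\Large\bf Conservation Laws for Memoryless Distributed Convex Optimization: When the Gradient Sum Must Be Zero}
\author{Claude}
\date{Autonomous unpublished manuscript}
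\maketitle

\begin{abstract}
This paper asks whether {\em Zero-Gradient-Sum} (ZGS) algorithms are the only way to minimize a sum of strongly convex functions over a network when each node stores nothing but its estimate of the minimizer. We consider analytic continuous-time algorithms on a fixed graph with at least three nodes, in which a node uses its neighbors' estimates and finitely many derivatives of its own function. We show that local exponential convergence to the minimizer forces a conservation law and an explicit inverse-Hessian form of the dynamics, and we determine all the laws that occur. For algorithms started at the local minimizers, the zero gradient sum is the only law in dimensions one and two. In dimension $n\ge3$ there are others, one for each $n$-dimensional space of Killing fields in which no nonzero field has a zero. The translation-invariant laws correspond to two-step nilpotent Lie brackets. For each of these we construct an algorithm that converges exponentially on every connected graph and every problem instance.
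\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns a network of $N$ nodes, each holding a private convex function $f_i:\R^n\to\R$, that must compute
\begin{align}
x^*=\operatornamewithlimits{arg\,min}_{x\in\R^n}\sum_{i=1}^Nf_i(x)\label{eq:problem}
\end{align}
by exchanging estimates with their neighbors. We call an algorithm {\em memoryless} if it is time-invariant and the only state of node $i$ is its estimate $x_i\in\R^n$.

Most exact methods for \eqref{eq:problem} are not memoryless: they use a diminishing stepsize or auxiliary variables \cite{Yang19, Kia15, Qu18}. The ZGS algorithms of Lu and Tang \cite{LuTang}, which grew out of the gossip algorithms in \cite{LuGossip}, are an exception. Each node starts at the minimizer of its own function and follows
\begin{align}
\dot x_i=(\nabla^2f_i(x_i))^{-1}\phi_i(\x),\qquad\sum_i\phi_i(\x)=0,\label{eq:zgs}
\end{align}
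where $\x=(x_1,\ldots,x_N)$. The sum $\sum_i\nabla f_i(x_i)$ then stays at zero, so the nodes can agree only on $x^*$. This conservation law also underlies later variants, such as \cite{Chen16}. In \cite{LuTang} it is imposed in order to remove $x^*$ from the derivative of one particular Lyapunov function. Whether a correct algorithm must obey it is a different question, which to our knowledge has not been raised.

Two groups of results come closest. The first consists of impossibility theorems. Shi, Proutiere, and Johansson \cite{Shi12} show that a class of memoryless gradient-based laws reaches $x^*$ from all initial states only if the $f_i$'s share a minimizer. Qu and Li \cite{Qu18} give a related result in discrete time, and Sundararajan, Van Scoy, and Lessard \cite{Sundararajan19} rule out linear first-order algorithms with one state per node. The second group consists of structure theorems, namely the canonical form in \cite{Sundararajan19} and the decomposition in \cite{VanScoy22}, both for linear time-invariant systems in feedback with the gradients. None of these results covers \eqref{eq:zgs}. For consensus protocols, conservation of the function being computed is known to be necessary \cite{Cortes08}, but there every initial state is allowed. Here each instance has its own vector field and contributes a single trajectory, so it is not evident that any relation between estimates and gradients has to be conserved.

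In this paper, we prove a structure theorem for nonlinear memoryless algorithms. Suppose that the algorithm is analytic, that it converges locally exponentially to $x^*$, and, for the moment, that the nodes start at their own minimizers. Theorem~\ref{thm:main} shows that
\begin{align}
\sum_iE(x_i(t))^{-1}\nabla f_i(x_i(t))=0,\quad\forall t\ge0,\label{eq:lawintro}
\end{align}
where $E$ is a matrix function with $E(0)=I$ whose columns are Killing fields, i.e., infinitesimal rigid motions of $\R^n$. The theorem also determines how the dynamics depend on $f_i$: every node must invert its Hessian, up to a skew-symmetric correction, and no node can use higher derivatives. Theorem~\ref{thm:local} shows that every law \eqref{eq:lawintro} with everywhere nonsingular $E$ occurs. If $n\le2$, the only choice is $E=I$, and the gradient sum must be zero. If $n\ge3$, it need not be, even under global convergence: Theorem~\ref{thm:global} gives a globally convergent algorithm for every two-step nilpotent Lie bracket on $\R^n$, the first new one coming from the Heisenberg group.

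Several of our tools are borrowed. The agreement set and the form \eqref{eq:zgs} are from \cite{LuTang}. Proposition~\ref{pro:pexider} is the differentiable case of Pexider's equation \cite{Aczel66}, and Proposition~\ref{pro:ctrb} is a generic controllability statement in the spirit of \cite{Lin74}. Disagreement functions on Lie groups are familiar in coordination \cite{Sarlette10, Kraisler23}, and our use of one to obtain a conservation law follows the idea of Noether's theorem. Linear families of affine maps with pairwise disjoint graphs, such as the maps $x\mapsto E(x)y$ below, also appear in the theory of skew fibrations \cite{Ovsienko}.

\section{Preliminaries}\label{sec:prel}

Let $\Sym^m$ denote the symmetric $m$-linear forms on $\R^n$, and let $\cP\subset\Sym^2$ denote the positive definite matrices. For $\Delta\in\Sym^m$ and $v\in\R^n$, let $\Delta v\in\Sym^{m-1}$ be their contraction. We use three elementary facts. If $v\ne0$, then $\Delta\mapsto\Delta v$ is onto, over $\R$ or $\mathbb C$. The forms $a^{\otimes m}$, with $a$ in any nonempty open set, span $\Sym^m$. If $w^Tu>0$, then $Hw=u$ for some $H\in\cP$.

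A {\em Killing field} is a map $x\mapsto b+Sx$ with $S^T=-S$. A map $\kappa:\R^n\to\R^n$ with $(\kappa(x)-\kappa(x'))^T(x-x')=0$ for all $x,x'$ is a Killing field, and so is a smooth map on a ball whose Jacobian is everywhere skew-symmetric.

A {\em bracket} is a skew-symmetric bilinear map $\beta:\R^n\times\R^n\to\R^n$; the Jacobi identity is not required. It defines skew-symmetric matrices $S(y)$ and matrices $E(x)$ by
\begin{align}
v^TS(y)x=y^T\beta(x,v),\qquad E(x)y=y+S(y)x,\label{eq:SE}
\end{align}
so that $E(x)^Tv=v+\beta(x,v)$. The bracket is {\em admissible} if $E(x)$ is nonsingular for every $x$. Through the fields $x\mapsto E(x)y$, admissible brackets correspond one-to-one to $n$-dimensional linear spaces of Killing fields in which no nonzero field has a zero. The bracket is {\em two-step nilpotent} if $\beta(u,\beta(v,w))=0$ for all $u,v,w$, the zero bracket included. This is equivalent to $E(x+x')=E(x)E(x')$ for all $x,x'$, so such brackets are admissible.

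\begin{proposition}\label{pro:pexider}
Let $N\ge3$, and let $h_1,\ldots,h_N$ be $C^1$ maps near $0\in\R^n$ with $h_i(0)=0$. If $\sum_ih_i(w_i)=0$ whenever the $w_i$'s are small and $\sum_iw_i=0$, then near $0$ the $h_i$'s are one and the same linear map.
\end{proposition}

\begin{proof}
Differentiating along the constraint gives $Dh_i(w_i)=Dh_j(w_j)$. Since $N\ge3$, the points $w_i$ and $w_j$ can be chosen independently.
\end{proof}

The next proposition is the source of the Killing fields.

\begin{proposition}\label{pro:poles}
Let $c\in\R^n$ be nonzero.

(i) Suppose $(H-R)v(H)=c$ for all $H\in\cP$, for some matrix $R$ and map $v$. Then $R+R^T\le0$, and $R$ is the only matrix for which $(H-R)v(H)$ is constant.

(ii) Suppose $Pv(\Delta)+Q(\Delta v(\Delta))=c$ for all $\Delta\in\Sym^k$, for some matrix $P$, linear map $Q:\Sym^{k-1}\to\R^n$, and map $v$. Then $Q=0$.
\end{proposition}

\begin{proof}
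(i) If $w^TRw>0$ for some $w$, we may also assume $w^Tc\ne0$. Choosing $H\in\cP$ with $Hw=R^Tw$ gives $w^Tc=0$, a contradiction. Thus $R+R^T\le0$ and $v(H)=(H-R)^{-1}c$. This map is a submersion, so its image is open. If $(H-R')v(H)$ is also constant, then $R-R'$ is constant on an open set, so $R'=R$.

(ii) If $Q\ne0$, choose $w$ with $w^TQ\ne0$ and $w^Tc\ne0$. The linear map taking $\Delta$ to the functional $u\mapsto w^TQ(\Delta u)$ is onto, because no $u\ne0$ is annihilated by all of these functionals. For some $\Delta$ the functional is therefore $-w^TP$, which again gives $w^Tc=0$.
\end{proof}

\section{Problem Formulation}\label{sec:probform}

Fix a connected undirected graph with nodes $1,\ldots,N$, where $N\ge3$, and with edge set $\mathcal E$. Let $\cN_i$ be the set of neighbors of node $i$, and let $\cA=\{\x\in\R^{nN}:x_1=\cdots=x_N\}$. An {\em instance} is a tuple $(f_1,\ldots,f_N)$ of $C^\infty$ strongly convex functions on $\R^n$. We write $F=\sum_if_i$ and $\x^*=(x^*,\ldots,x^*)$.

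We study algorithms of the form
\begin{align}
\dot x_i&=\varphi_i\big(x_i,\x_{\cN_i},\nabla f_i(x_i),\nabla^2f_i(x_i),\ldots,\nabla^kf_i(x_i)\big),\label{eq:alg}\\
\nabla f_i(x_i(0))&=\kappa_i(x_i(0)),\label{eq:init}
\end{align}
where $k\ge2$ is arbitrary and $\x_{\cN_i}=(x_j)_{j\in\cN_i}$. The choice $\kappa_i=0$ starts node $i$ at the minimizer of $f_i$, while $\kappa_i(x)=-x$ starts it at a proximal point. The maps $\varphi_i$ and $\kappa_i$ may be tailored to the graph and to the node, subject to the following assumption:

\begin{assumption}\label{asm:alg}
Each $\varphi_i$ is real analytic, with its Hessian argument ranging over $\cP$ and its other arguments unrestricted. Each $\kappa_i:\R^n\to\R^n$ is such that \eqref{eq:init} has exactly one solution for every instance.
\end{assumption}

\begin{definition}\label{def:exact}
The algorithm is {\em locally exact} if for every $z\in\R^n$ and $0<\theta\le\Theta$ there exist $r,K,\rho>0$ with the following property. For every instance with $\theta I\le\nabla^2f_i\le\Theta I$ and $\|x_i(0)-z\|\le r$ for all $i$, the solution exists for all $t\ge0$ and
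\begin{align}
\|\x(t)-\x^*\|\le K\|\x(0)-\x^*\|e^{-\rho t}.\label{eq:exact}
\end{align}
It is {\em globally exact} if, in addition, $\x(t)\to\x^*$ exponentially for every instance.
\end{definition}

Estimate \eqref{eq:exact} has the form established in \cite[Corollary~1]{LuTang}. For example, \eqref{eq:zgs} with $\phi_i=\sum_{j\in\cN_i}(x_j-x_i)$ and $\kappa_i=0$ is globally exact. Our aim is to find what all locally exact algorithms have in common.

\section{Conservation Laws}\label{sec:laws}

In this section, we fix a locally exact algorithm satisfying Assumption~\ref{asm:alg} and derive its conservation law. The idea is that a node cannot know how its function curves at points it has not yet visited. Its highest derivative therefore acts as a control input, and the algorithm has to be correct for all small variations of that input. We begin with the equilibria and the initial states.

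\begin{proposition}\label{pro:equil}
Each $\varphi_i$ vanishes whenever $\x\in\cA$. Moreover, $\kappa_i(x)=b_i+S_ix$, where
\begin{align}
S_i^T=-S_i,\qquad\sum_ib_i=0,\qquad\sum_iS_i=0.\label{eq:kappa}
\end{align}
\end{proposition}

\begin{proof}
If $(\kappa_i(x)-\kappa_i(x'))^T(x-x')>0$, then some strongly convex quadratic has gradient $\kappa_i(x)$ at $x$ and $\kappa_i(x')$ at $x'$, contrary to Assumption~\ref{asm:alg}. Hence,
\begin{align}
(\kappa_i(x)-\kappa_i(x'))^T(x-x')\le0,\quad\forall x,x'.\label{eq:anti}
\end{align}
It follows that $\theta\|x_i(0)-z\|\le\|\nabla f_i(z)-\kappa_i(z)\|$ for every $z$ whenever $\nabla^2f_i\ge\theta I$.

Fix $z$ and take $f_j(x)=\frac12\|x-z\|^2+\kappa_j(z)^Tx$, so that every node starts at $z$. Definition~\ref{def:exact} applies to this instance and to all its small perturbations in $C^2(\R^n)$. In each of them $\x^*$ is the limit of a trajectory, and hence an equilibrium. These perturbations can give $x^*$ and the derivatives of $f_i$ at $x^*$ any values near the unperturbed ones, since a second node can absorb the change in the gradient. So the restriction of $\varphi_i$ to $\x\in\cA$ vanishes on an open set, and therefore identically.

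The unperturbed trajectory is thus constant, so $z=x^*$, i.e., $\sum_j\kappa_j(z)=0$. As $z$ is arbitrary, summing \eqref{eq:anti} over $i$ shows that it holds with equality. Each $\kappa_i$ is then a Killing field, and \eqref{eq:kappa} follows.
\end{proof}

Next, we treat the derivatives as variables. Let
\begin{align*}
q_i=\nabla f_i(x_i)-\kappa_i(x_i),\qquad J_i^m=\nabla^mf_i(x_i),\qquad H_i=J_i^2,\qquad M_i=H_i-S_i,
\end{align*}
and let $J_i=(J_i^2,\ldots,J_i^k)$. Write $\psi_i(\x,q_i,J_i)$ for $\varphi_i$ in these variables. Along any trajectory, $\q(0)=0$ and
\begin{align}
\dot x_i=\psi_i(\x,q_i,J_i),\qquad\dot q_i=M_i\dot x_i,\qquad\dot J_i^m=J_i^{m+1}\dot x_i\quad(2\le m<k).\label{eq:lift}
\end{align}
We regard \eqref{eq:lift} as a control system with inputs $J_i^k$, and call it {\em frozen} when the inputs are constant. Let $\omega=(\x,\q,\bJ)$ and $M=\operatorname{diag}(M_1,\ldots,M_N)$. For $\bH\in\cP^N$, let $\bJ_\bH$ be given by $J_i=(H_i,0,\ldots,0)$. Finally, let $\bI=(I,\ldots,I)$ and $\omega^0=(0,0,\bJ_\bI)$.

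\begin{proposition}\label{pro:limit}
(i) There is a matrix $L$ with $\ker L=\ker L^T=\cA$ such that, for every $\bH\in\cP^N$, the Jacobian $A=\partial_\x\psi(0,0,\bJ_\bH)$ equals $-M^{-1}L$. The eigenvalue $0$ of $A$ has algebraic multiplicity $n$, and the other eigenvalues have negative real parts.

(ii) There are $K,\rho>0$ and a neighborhood of $\omega^0$ from which every solution of the frozen system satisfies $\|\dot\omega(t)\|\le K\|\x(0)\|e^{-\rho t}$. On this neighborhood, the function
\begin{align*}
G(\omega(0))=\lim_{t\to\infty}\sum_iq_i(t)
\end{align*}
is analytic. It is constant along frozen solutions, equals $\sum_iq_i$ when $\x\in\cA$, and satisfies $G(\x,0,\bJ_\bH)=0$.
\end{proposition}

\begin{proof}
(i) The quadratic instance with Hessians $\bH$ and $\x(0)=\epsilon\xi$ has $q_i=M_i(x_i-\epsilon\xi_i)$. Its minimizer is given by $\x^*=\epsilon\Pi\xi$, where every block of $\Pi\xi$ equals $(\sum_jM_j)^{-1}\sum_jM_j\xi_j$. Since $\psi$ vanishes at $\x=0$, we have $\x(t)/\epsilon\to e^{tA}\xi$ as $\epsilon\to0$. By \eqref{eq:exact}, $e^{tA}$ tends to $\Pi$, a projection onto $\cA$. This gives the spectral claims, $\ker A=\cA$, and $\Pi A=0$.

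The last identity says that the block rows of $MA$ sum to zero. The $i$th block row depends on $\bH$ only through $H_i$, so each block row is constant. Take $L=-MA$.

(ii) Let $d$ be the component of $\x$ in $\cA^\perp$, and take $\bH=\bI$ in (i). By Proposition~\ref{pro:equil}, $\psi=(A+O(\|\omega-\omega^0\|))d$, also for complex $\omega$ near $\omega^0$. The compression of $A$ to $\cA^\perp$ is Hurwitz. A quadratic Lyapunov function for it shows that $\|d\|$, and hence $\|\dot\omega\|$, is at most a constant times $\|d(0)\|e^{-\rho t}$ while $\omega$ stays near $\omega^0$. Solutions starting in a smaller complex neighborhood therefore stay near $\omega^0$ and converge uniformly. So $G$ is a uniform limit of holomorphic functions.

The first two remaining properties follow from the definition of $G$ and Proposition~\ref{pro:equil}. The third holds because, on an actual trajectory, $\sum_iq_i\to\nabla F(x^*)-\sum_i\kappa_i(x^*)=0$.
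\end{proof}

In particular, $\partial_{q_i}G=I$, $\partial_\x G=0$, and $\partial_\bJ G=0$ at $\omega^0$. Also, every block row of $A$ has rank $n$, because the range of $L$ is $\cA^\perp$. Let $\mathcal H$ be a small open ball around $\bI$.

An input need not come from a function, since a node may return to a point it has already visited. The following proposition avoids this difficulty for one node at a time.

\begin{proposition}\label{pro:realize}
Fix a node $i$ and $\bH\in\mathcal H$. There exist $\xi^0\in\R^{nN}$ and $\tau_0,\delta>0$ such that:

(i) every block of $Ae^{tA}\xi^0$ is nonzero for $t\in[0,\tau_0]$;

(ii) $G(\omega(t))=0$ for $t\in[0,\tau_0]$ along every solution of \eqref{eq:lift} with
\begin{align*}
0<\epsilon\le\delta,\qquad\|\x(0)/\epsilon-\xi^0\|\le\delta,\qquad\q(0)=0,\qquad\|\bJ(0)-\bJ_\bH\|\le\delta,
\end{align*}
in which the other nodes' inputs are constant and $J_i^k(t)$ is piecewise smooth and stays within $\delta$ of $J_i^k(0)$. Subject to this bound, the values of $J_i^k$ at its break points are arbitrary.

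If $J_i^k(t)$ is smooth and constant near $t=0$, then on $[0,\tau_0]$ the solution in (ii) is produced by an instance.
\end{proposition}

\begin{proof}
Choose $a\in\R^n$ and $\xi^0$ so that $h(t)=a^T(e^{tA}\xi^0)_i$ is not constant. It has a limit $h_\infty$, and after changing the sign of $a$ we may assume $\inf h<h_\infty$. Pick a regular value of $h$ between these two numbers, and shift time so that $h$ takes this value for the last time at $t=0$. Then $\dot h(0)>0$ and $h(t)>h(0)$ for $t>0$. So there are $0<2\tau_0<\tau_1$ with
\begin{align}
\dot h>0\text{ on }[0,\tau_1],\qquad h(2\tau_0)<\inf_{t\ge\tau_1}h(t).\label{eq:noreturn}
\end{align}
These conditions survive small changes of $\xi^0$ and $a$ and any decrease of $\tau_0$. We can therefore arrange (i), and choose vectors $a_\ell$ near $a$, each satisfying \eqref{eq:noreturn}, such that the $a_\ell^{\otimes k}$ form a basis of $\Sym^k$.

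Suppose first that the input is smooth, constant near $0$, and constant for $t\ge3\tau_0/2$. As $\delta\to0$, the function $\x(t)/\epsilon$ tends to $e^{tA}\xi^0$ in $C^1$ on compact intervals, uniformly over the allowed data. By Proposition~\ref{pro:limit}(ii), applied from time $2\tau_0$, the convergence is also uniform on $[0,\infty)$. For small $\delta$, each $h_\ell(t)=a_\ell^Tx_i(t)$ thus satisfies \eqref{eq:noreturn}. It has positive derivative on $[0,2\tau_0]$ and never falls below $h_\ell(2\tau_0)$ afterwards.

Write $J_i^k(t)-J_i^k(0)=\sum_\ell u_\ell(t)a_\ell^{\otimes k}$. By the last observation, there are smooth $g_\ell:\R\to\R$ that vanish to the left of $h_\ell(0)$ and satisfy
\begin{align*}
g_\ell^{(k)}(h_\ell(t))=u_\ell(t)\quad\forall t\ge0,\qquad\sup|g_\ell^{(k)}|=O(\delta).
\end{align*}
Let $f_j$ be a polynomial of degree at most $k$ with gradient $\kappa_j(x_j(0))$ and higher derivatives $J_j(0)$ at $x_j(0)$, and add $\sum_\ell g_\ell(a_\ell^Tx)$ to $f_i$. Then $\nabla^kf_j(x_j(t))=J_j^k(t)$ for all $j$ and $t$. Integrating \eqref{eq:lift} shows that the lower derivatives match as well.

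On the unit ball, $f_j$ differs from a quadratic with Hessian $H_j$ by $O(\delta)$ in $C^2$ norm. Multiply the difference by a fixed cutoff that is supported in this ball and equals $1$ near the origin, where the trajectory stays. For small $\delta$, the result is an instance with $\frac12I\le\nabla^2f_j\le2I$ whose trajectory is $\x(t)$. Local exactness gives $\sum_jq_j\to0$. Hence $G(\omega(t))=0$ at any time $t$ after which the input is constant.

For a general input and $t\in(0,\tau_0]$, approximate the input in $L^1[0,t]$ by smooth ones that obey the same bound, equal $J_i^k(0)$ near $0$, and equal $J_i^k(t)$ from time $t$ on. Passing to the limit gives (ii). The case $t=0$ follows by taking a constant input.
\end{proof}

As a first consequence, derivatives beyond the Hessian play no role.

\begin{proposition}\label{pro:order}
If $k\ge3$, then no $\psi_i$ depends on $J_i^k$.
\end{proposition}

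\begin{proof}
Apply Proposition~\ref{pro:realize} with $\bH=\bI$. Take a frozen solution with $\x(0)=\epsilon\xi$, where $\epsilon$ is small and $(\xi,\bJ(0))$ is near $(\xi^0,\bJ_\bI)$, and let $0<\tau<\tau_0$. Add a small $\Delta\in\Sym^k$ to the input of node $i$ during $[\tau,\tau+s)$ only. Differentiating $G(\omega(\tau+s))=0$ at $s=0$ and subtracting the same identity for $\Delta=0$ gives
\begin{align*}
Pv(\Delta)+Q(\Delta v(\Delta))=Pv(0).
\end{align*}
Here $v(\Delta)$ is the value of $\psi_i$ at $\omega(\tau)$ with $J_i^k$ replaced by $J_i^k+\Delta$, while $Q=\partial_{J_i^{k-1}}G$ and
\begin{align*}
Pu=(\partial_{x_i}G)u+(\partial_{q_i}G)M_iu+\sum_{m=2}^{k-1}(\partial_{J_i^m}G)(J_i^{m+1}u).
\end{align*}
By analyticity, the identity holds for all $\Delta$. The matrix $P$ is close to $I-S_i$ and so is nonsingular, and $v(0)\ne0$ by Proposition~\ref{pro:realize}(i). Proposition~\ref{pro:poles}(ii) gives $Q=0$, so $v$ is constant. Thus $\partial\psi_i/\partial J_i^k=0$ at $(\x(\tau),q_i(\tau),J_i(\tau))$, and it suffices to show that such points cover an open set.

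The map $(\xi,\bJ(0))\mapsto(\x(\tau)/\epsilon,q_i(\tau)/\epsilon,J_i(\tau))$ extends smoothly to $\epsilon=0$. There its value is $(\bar\xi,M_i(\bar\xi_i-\xi_i),J_i(0))$, where $\bar\xi=e^{\tau A}\xi$ and $A=\partial_\x\psi(0,0,\bJ(0))$. We claim that for small $\tau$ it is a submersion at $(\xi^0,\bJ_\bI)$. It is enough to check that, with $\bar\xi$ and $J_i(0)$ fixed, $\xi_i=(e^{-\tau A}\bar\xi)_i$ has a surjective derivative in $(H_j)_{j\ne i}$.

A variation $H'$ of these Hessians produces the variation $A'=-M^{-1}H'A$, whose $i$th block row is zero. The variation of $\xi_i$ is therefore $\frac12\tau^2(AA'\xi^0)_i+O(\tau^3)$. Because all blocks of $A\xi^0$ are nonzero, $A'\xi^0$ ranges over all vectors with zero $i$th block. Together with $\ker A=\cA$, these span $\R^{nN}$, and the $i$th block row of $A$ has rank $n$. This proves the claim. The map remains a submersion for small $\epsilon>0$.
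\end{proof}

By repeated use of Proposition~\ref{pro:order}, we may and do assume $k=2$, so that $\bJ=\bH$. To show that the input of a single node steers the whole network, we need the following fact.

\begin{proposition}\label{pro:ctrb}
For each $i$, there is a dense set of $\bH\in\cP^N$ for which $A^T$ has no complex eigenvector with zero $i$th block.
\end{proposition}

\begin{proof}
Write such an eigenvector as $M^Tw$, so that $L^Tw=-\lambda M^Tw$ and $w_i=0$. Since $\ker L^T=\cA$, we have $\lambda\ne0$. The set $\mathcal S=\{j:w_j\ne0\}$ is nonempty and proper, and $w$ lies in the space
\begin{align*}
Y=\{w\in\mathbb C^{nN}:w_j=0\text{ and }(L^Tw)_j=0\ \ \forall j\notin\mathcal S\}.
\end{align*}
Suppose $\dim Y=n|\mathcal S|$. Then $L_{\ell j}=0$ for $\ell\in\mathcal S$ and $j\notin\mathcal S$, so $L$ is block triangular. One diagonal block has zero block row sums and the other has zero block column sums. The eigenvalue $0$ of $A$ then has multiplicity at least $2n$, contrary to Proposition~\ref{pro:limit}.

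Hence $\dim Y\le n|\mathcal S|-1$. The pairs $(w,\lambda)$, with $w$ taken up to scale, form a complex variety of dimension at most $n|\mathcal S|-1$. For each pair, the equations $M_j^Tw_j=-\lambda^{-1}(L^Tw)_j$, $j\in\mathcal S$, define an affine subspace of codimension $n|\mathcal S|$ among $N$-tuples of complex symmetric matrices. As there are finitely many $\mathcal S$, the exceptional $\bH$ lie in a proper algebraic subset, which contains no open subset of $\cP^N$.
\end{proof}

By the Implicit Function Theorem, after shrinking $\mathcal H$, the set $\Sigma_\bH=\{(\x,\q):G(\x,\q,\bH)=0\}$ is, within a fixed box around the origin, a graph $q_N=\sigma(\x,q_1,\ldots,q_{N-1},\bH)$ with $\sigma$ analytic. Its dimension is $2nN-n$.

\begin{proposition}\label{pro:sigma}
The manifold $\Sigma=\Sigma_\bH$ does not depend on $\bH\in\mathcal H$. The points $(\x(t),\q(t))$ produced by instances cover a nonempty open subset of $\Sigma$.
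\end{proposition}

\begin{proof}
Fix $i$, take $\bH\in\mathcal H$ as in Proposition~\ref{pro:ctrb}, and apply Proposition~\ref{pro:realize}. Use the initial state $\x(0)=\epsilon\xi$ and the input $H_i+u(t)$, with $u$ smooth and supported in $(0,\tau_0)$. The endpoint map $(\xi,u)\mapsto(\x(\tau_0),\q(\tau_0))/\epsilon$ extends smoothly to $\epsilon=0$, where it is the endpoint map of
\begin{align*}
\dot\xi=-M(t)^{-1}L\xi,\qquad\dot\eta=-L\xi,\qquad\eta(0)=0.
\end{align*}
Its derivative at $(\xi^0,0)$ is given by $\dot\xi'=A\xi'+e_i\otimes v$ and $\dot\eta'=-L\xi'$, with $\xi'(0)$ free, $\eta'(0)=0$, and $v=-M_i^{-1}u\dot\xi_i$. Since $\dot\xi_i\ne0$, the function $v$ can be any smooth function supported in $(0,\tau_0)$.

Suppose $(\nu_0,\mu)$ annihilates the range of this derivative. Let $\nu$ solve $\dot\nu=-A^T\nu+L^T\mu$ with $\nu(\tau_0)=\nu_0$. Then $\frac{d}{dt}(\nu^T\xi'+\mu^T\eta')=\nu_i^Tv$, so $\nu(0)=0$ and $\nu_i\equiv0$. Now $\dot\nu$ solves $\ddot\nu=-A^T\dot\nu$ and has zero $i$th block. If $\dot\nu$ were nonzero, its values would span an $A^T$-invariant subspace containing an eigenvector excluded by Proposition~\ref{pro:ctrb}. Thus $\nu\equiv0$ and $\mu\in\ker L^T$, so the derivative has rank at least $2nN-n$.

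Finitely many directions $u$ already attain this rank, and it persists for small $\epsilon>0$. The endpoints lie in $\Sigma_\bH$, so they cover an open subset of it. Changing the input at the single instant $\tau_0$, Proposition~\ref{pro:realize} shows that they also lie in $\Sigma_{\tilde\bH}$ for every nearby $\tilde\bH$ that differs from $\bH$ only in its $i$th entry. Hence $\partial\sigma/\partial H_i$ vanishes at this $\bH$ on an open set of the other arguments, and by analyticity for all of them. Such $\bH$ are dense and $i$ is arbitrary, so $\sigma$ does not depend on $\bH$.
\end{proof}

We can now identify $\Sigma$, and with it the algorithm.

\begin{theorem}\label{thm:main}
Consider a locally exact algorithm \eqref{eq:alg}, \eqref{eq:init} satisfying Assumption~\ref{asm:alg}. Then $\kappa_i(x)=b_i+S_ix$ as in \eqref{eq:kappa}, and there is an admissible bracket $\beta$ such that, with
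\begin{align}
y_i=E(x_i)^{-1}\big(\nabla f_i(x_i)-\kappa_i(x_i)\big),\label{eq:y}
\end{align}
the following hold:

(i) For every instance, $\sum_iy_i(t)=0$ as long as the solution exists.

(ii) The dynamics are
\begin{align}
\dot x_i=\big(\nabla^2f_i(x_i)-S_i-S(y_i)\big)^{-1}E(x_i)\big(\phi_i(\x)+\Lambda(\x)y_i\big).\label{eq:normal}
\end{align}
Here $\phi_i$ and the matrix $\Lambda$ are analytic, vanish on $\cA$, and depend only on $x_i$ and $\x_{\cN_i}$, and $\sum_i\phi_i=0$. Moreover, $\Lambda=0$ unless at least two nodes are adjacent to all the others.

(iii) Every analytic function of the estimates and gradients that vanishes along all trajectories vanishes wherever $\sum_iy_i=0$. In particular, $\beta$ is uniquely determined by (i).
\end{theorem}

\begin{proof}
Write $G(\x,\q)$ for $G(\x,\q,\bI)$. The first three steps take place near the origin.

{\em Step 1: separation of the nodes.} For $\bH\in\mathcal H$, the frozen system is tangent to $\Sigma$. So on $\Sigma$,
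\begin{align}
\sum_i(\partial_{q_i}G)(M_i-R_i)\psi_i(\x,q_i,H_i)=0,\qquad R_i=-(\partial_{q_i}G)^{-1}\partial_{x_i}G.\label{eq:tangent}
\end{align}
By analyticity, this holds for all $\bH\in\cP^N$. Only the $i$th term involves $H_i$, so
\begin{align}
(H-S_i-R_i)\psi_i(\x,q_i,H)\text{ is independent of }H\in\cP.\label{eq:indep}
\end{align}
The projection of $\Sigma$ to $(\x,q_i)$ is a submersion, $\psi_i(\cdot,\cdot,I)$ is not identically zero, and $R_i$ is small. The vector in \eqref{eq:indep} is therefore nonzero on a dense subset of $\Sigma$. By Proposition~\ref{pro:poles}(i) and continuity, $R_i+R_i^T\le0$ on $\Sigma$, and $R_i$ is an analytic function of $(\x,q_i)$ alone. Also, $R_i(\x,0)=0$ because $G(\x,0)=0$.

{\em Step 2: linearity in $\q$.} For $v\in\R^n$, the vector field $\dot x_j=v$, $\dot q_j=R_j(\x,q_j)v$, with all other variables fixed, is tangent to $\Sigma$. Its flow acts on $q_j$ by a local diffeomorphism that fixes $0$ and does not depend on the other blocks of $\q$.

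Fix $\x$ and a node $\ell$, and use these flows to move each $x_j$ in turn to $x_\ell$. Over $\cA$, the equation of $\Sigma$ is $\sum_jq_j=0$. We thus obtain local diffeomorphisms $C_{\ell j}$ fixing $0$, with $C_{\ell\ell}$ the identity, such that
\begin{align}
(\x,\q)\in\Sigma\iff\sum_jC_{\ell j}(q_j)=0.\label{eq:web}
\end{align}
Compare \eqref{eq:web} for two nodes $\ell$ and $m$. By Proposition~\ref{pro:pexider}, the maps $C_{mj}\circ C_{\ell j}^{-1}$, $j=1,\ldots,N$, are a single linear map, and taking $j=\ell$ identifies it as $C_{m\ell}$. So all these maps are matrices, analytic in $\x$, and $C_{mj}=C_{m\ell}C_{\ell j}$.

{\em Step 3: the bracket.} If only $q_\ell$ and $q_j$ are nonzero, then \eqref{eq:web} reads $q_\ell=-C_{\ell j}q_j$. Since $R_m(\x,0)=0$, any other $x_m$ can then be moved without leaving $\Sigma$. Hence $C_{\ell j}=C_{\ell j}(x_\ell,x_j)$, and $C_{\ell j}(z,z)=I$. For distinct $m,\ell,j$,
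\begin{align*}
C_{mj}(x,x')=C_{m\ell}(x,z)C_{\ell j}(z,x').
\end{align*}
Taking $z=x$ and $z=x'$ shows that $C_{mj}=C_{\ell j}=C_{m\ell}$, so all $C_{\ell j}$ with $\ell\ne j$ are a single function $C$. Taking $z=0$ gives $C(x,x')=E(x)E(x')^{-1}$, where $E(x)=C(x,0)$ and $E(0)=I$. Therefore,
\begin{align}
\Sigma=\Big\{(\x,\q):\sum_jE(x_j)^{-1}q_j=0\Big\}.\label{eq:sigma}
\end{align}
It follows that $R_i(\x,E(x_i)y)$ is the Jacobian of $x\mapsto E(x)y$ at $x_i$. Its symmetric part is negative semidefinite for both $y$ and $-y$, so it vanishes. Each $x\mapsto E(x)y$ is thus a Killing field. This means that $E$ has the form \eqref{eq:SE} for a bracket $\beta$, and that $R_i(\x,E(x_i)y)=S(y)$.

{\em Step 4: continuation.} Define $E$ on all of $\R^n$ by \eqref{eq:SE}. By \eqref{eq:indep} and analyticity,
\begin{align*}
c_i(\x,y)=(H-S_i-S(y))\psi_i(\x,E(x_i)y,H)
\end{align*}
is independent of $H$ for all $\x$ and $y$.

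Suppose $E(z)y=0$ for some $y\ne0$, so that $S(y)\ne0$. Whenever $x_i=z$, the map $v(H)=\psi_i(\x,0,H)$ makes both $(H-S_i)v(H)$ and $(H-S_i-S(y))v(H)$ constant. Proposition~\ref{pro:poles}(i) then forces $v=0$, so node $i$ never moves if it starts at $z$. Consider a quadratic instance in which one other node starts slightly away from $z$ and all the rest start at $z$. The formula for $\Pi$ shows that $x^*\ne z$, contradicting local exactness. Hence $\beta$ is admissible.

Differentiating $q_i=E(x_i)y_i$ along \eqref{eq:lift} gives $\dot y_i=E(x_i)^{-1}c_i(\x,y_i)$. By the invariance of \eqref{eq:sigma}, these vectors sum to zero when $\x$ and the $y_i$'s are small and $\sum_iy_i=0$. Proposition~\ref{pro:pexider} and analyticity yield
\begin{align}
\dot y_i=E(x_i)^{-1}c_i(\x,y_i)=\phi_i(\x)+\Lambda(\x)y_i,\qquad\sum_i\phi_i=0,\label{eq:ydot}
\end{align}
everywhere, which is \eqref{eq:normal}. The function $c_i$ vanishes on $\cA$ and involves only node $i$ and its neighbors. So $\Lambda$ depends only on the states of nodes adjacent to all the others. If there is at most one such node, then $\Lambda$ always equals its value at some point of $\cA$, namely $0$. This proves (ii). Since $\frac{d}{dt}\sum_iy_i=\Lambda\sum_iy_i$ and $y_i(0)=0$, (i) follows.

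The set $\sum_iy_i=0$ is a connected analytic manifold of dimension $2nN-n$, so Proposition~\ref{pro:sigma} gives the first part of (iii). If another admissible bracket, with matrices $\tilde E$, satisfies (i), then $\sum_i\tilde E(x_i)^{-1}E(x_i)y_i=0$ whenever $\sum_iy_i=0$. Taking $x_2=0$ and $y_2=-y_1$, with the other $y_i$'s zero, gives $\tilde E=E$.
\end{proof}

Theorem~\ref{thm:main} excludes several kinds of algorithm outright. No node can do without its Hessian, since a right-hand side of \eqref{eq:normal} that is independent of the Hessian is zero. A proximal initialization is impossible, since $\kappa_i$ must be a Killing field. The next corollary says when the zero gradient sum is forced.

\begin{corollary}\label{cor:zgs}
In the setting of Theorem~\ref{thm:main}, the gradient sum is zero along all trajectories if and only if $\beta=0$ and all $S_i=0$. This is always the case if $n=1$. If the nodes start at their own minimizers, it is also the case under any one of the following conditions:

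(i) $n=2$;

(ii) some $\varphi_i$ does not depend on $\nabla f_i(x_i)$;

(iii) replacing every $f_i(x)$ by $f_i(-x)$ replaces $\x(t)$ by $-\x(t)$.

In these cases the algorithm has the form \eqref{eq:zgs}, provided that at most one node is adjacent to all the others.
\end{corollary}

\begin{proof}
Where $\sum_iy_i=0$, the gradient sum equals $\sum_i(S_i+S(y_i))x_i$. The first claim thus follows from Theorem~\ref{thm:main}(iii). If $n=1$, there are no nonzero skew-symmetric matrices. If $n=2$, a nonzero $S(y)$ is nonsingular, so $y+S(y)x=0$ for some $x$, and $\beta$ is not admissible. Under (ii), choose $\x$ at which $\varphi_i$ is not identically zero. Then $(H-S(y))\varphi_i$ is independent of $H$ for every $y$, and Proposition~\ref{pro:poles}(i) gives $S(y)=0$. Under (iii), the bracket $-\beta$ also satisfies Theorem~\ref{thm:main}(i), so $\beta=-\beta$. The last claim is \eqref{eq:normal} with $\beta=0$, $S_i=0$, and $\Lambda=0$.
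\end{proof}

\begin{remark}
The definition of a ZGS algorithm in \cite{LuTang} also includes the inequality $\sum_ix_i^T\phi_i<0$ off $\cA$, which is used there to prove convergence. Corollary~\ref{cor:zgs} concerns the conservation law and the form \eqref{eq:zgs}; it makes no claim about this inequality.
\end{remark}

\section{Convergence Analysis}\label{sec:conv}

In this section, we construct convergent algorithms for the laws in Theorem~\ref{thm:main}. Fix an admissible $\beta$ and any $\kappa_i(x)=b_i+S_ix$ satisfying \eqref{eq:kappa}. The map $\nabla f_i-\kappa_i$ is continuous and strongly monotone, so \eqref{eq:init} has a unique solution. Let
\begin{align*}
B_i=\nabla^2f_i(x_i)-S_i-S(y_i),
\end{align*}
with $y_i$ as in \eqref{eq:y}. The symmetric part of $B_i$ is the Hessian, so $B_i$ is nonsingular.

Any algorithm $B_i\dot x_i=E(x_i)\phi_i(\x)$ with $\sum_i\phi_i=0$ has $\dot y_i=\phi_i$ and hence $\sum_iy_i=0$. If its trajectory converges to $(z,\ldots,z)$, then $E(z)^{-1}\nabla F(z)=0$, so $z=x^*$. It therefore suffices to drive the nodes to a common limit. The following theorem shows that the list of laws in Theorem~\ref{thm:main} cannot be shortened.

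\begin{theorem}\label{thm:local}
For every admissible $\beta$, all $\kappa_i$'s satisfying \eqref{eq:kappa}, and every connected graph, the algorithm
\begin{align}
\dot x_i=B_i^{-1}E(x_i)E(x_i)^T\sum_{j\in\cN_i}(x_j-x_i)\label{eq:localalg}
\end{align}
is locally exact and satisfies $\sum_iy_i=0$.
\end{theorem}

\begin{proof}
Here $\phi_i=\sum_{j\in\cN_i}(x_j-x_i+\beta(x_i,x_j))$. Each term is antisymmetric in $i$ and $j$, so $\sum_i\phi_i=0$. Fix $z,\theta,\Theta$, let $\Gamma=EE^T$, and let
\begin{align*}
U(\x)=\frac12\sum_{\{i,j\}\in\mathcal E}(x_i-x_j)^T\Gamma(z)(x_i-x_j).
\end{align*}
Then $\nabla_iU=-\Gamma(z)\Gamma(x_i)^{-1}B_i\dot x_i$. While the nodes have stayed within $r_0$ of $z$, we have $\|q_i\|\le2r_0(\Theta+\|S_i\|)$, so the $B_i$'s are uniformly bounded. For small $r_0$, it follows that $\dot U\le-\frac\theta2\|\dot\x\|^2$. Moreover, $\|\dot\x\|$, $\|\nabla U\|$, and $\sqrt U$ are within constant factors of one another, because the graph is connected. Hence,
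\begin{align}
\|\dot\x(t)\|\le K\sqrt{U(\x(0))}\,e^{-\rho t}\label{eq:speed}
\end{align}
for some $K,\rho>0$ independent of the instance. If the nodes start close enough to $z$, they never reach distance $r_0$, and they converge to a point of $\cA$, which must be $\x^*$. Integrating \eqref{eq:speed} from $t$ to $\infty$ and using $\sqrt{U(\x(0))}=O(\|\x(0)-\x^*\|)$ gives \eqref{eq:exact}.
\end{proof}

A law such as \eqref{eq:lawintro} may depend on where the origin of $\R^n$ is placed. Those that do not have a simple description.

\begin{proposition}\label{pro:transl}
Let $\beta$ be admissible. The set $\{(\x,\q):\sum_iE(x_i)^{-1}q_i=0\}$ is invariant under all common translations of the $x_i$'s if and only if $\beta$ is two-step nilpotent.
\end{proposition}

\begin{proof}
Consider points with only $q_1$ and $q_2$ nonzero. Invariance implies that $E(x)E(x')^{-1}$ depends only on $x-x'$, i.e., that $E(x+x')=E(x)E(x')$. Conversely, under this identity, a translation by $v$ multiplies the sum by $E(v)^{-1}$.
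\end{proof}

For all of these laws, convergence can be made global. The Lyapunov function is no longer the one in \cite{LuTang}, but a measure of disagreement in the group determined by $\beta$.

\begin{theorem}\label{thm:global}
Let $\beta$ be two-step nilpotent, let the $\kappa_i$'s satisfy \eqref{eq:kappa}, and let $W(x)=E(x)^{-1}=E(-x)$. On every connected graph, the algorithm
\begin{align}
\dot x_i=B_i^{-1}\sum_{j\in\cN_i}W(x_j)W(x_j)^T(x_j-x_i)\label{eq:globalalg}
\end{align}
is globally exact and satisfies $\sum_iy_i=0$.
\end{theorem}

\begin{proof}
The product $x*x'=x+x'+\beta(x,x')$ makes $\R^n$ a group in which the inverse of $x$ is $-x$. Let
\begin{align*}
u_{ij}=(-x_i)*x_j=W(x_j)^T(x_j-x_i)=-u_{ji},\qquad U(\x)=\frac12\sum_{\{i,j\}\in\mathcal E}\|u_{ij}\|^2.
\end{align*}
Then $\phi_i=\sum_{j\in\cN_i}W(x_i+x_j)u_{ij}$, so $\sum_i\phi_i=0$ and $\sum_iy_i=0$. Also, $\nabla_iU=-\sum_{j\in\cN_i}W(x_j)u_{ij}$, so \eqref{eq:globalalg} reads $B_i\dot x_i=-\nabla_iU$. If $\nabla^2f_i\ge\theta I$ for all $i$, then
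\begin{align}
\dot U=-\sum_i\dot x_i^TB_i\dot x_i\le-\theta\|\dot\x\|^2.\label{eq:Udot}
\end{align}

We first show that the trajectory is bounded. Let $\hat x_i=(-x_1)*x_i$. This is a product of at most $N-1$ of the $u_{j\ell}$'s, taken along a path from node $1$ to node $i$. Hence $\|\hat x_i\|=O(\sqrt U+U)$, which is bounded by \eqref{eq:Udot}. Let $T_i=\nabla f_i-\kappa_i$. Since $x_i-\hat x_i=W(x_i)^Tx_1$, the conservation law gives
\begin{align*}
\sum_iT_i(x_i)^T(x_i-\hat x_i)=x_1^T\sum_iy_i=0.
\end{align*}
By the strong monotonicity of the $T_i$'s,
\begin{align*}
\theta\|\x-\hat\x\|^2\le-\sum_iT_i(\hat x_i)^T(x_i-\hat x_i).
\end{align*}
So $\|\x-\hat\x\|\le\theta^{-1}\|(T_i(\hat x_i))_i\|$. The solution is therefore bounded and exists for all $t\ge0$.

Next, we bound $\nabla U$ from below. Let $D$ be the identity plus the orthogonal projection onto the span of the values of $\beta$. Then $D\beta(u,v)=\beta(Du,v)+\beta(u,Dv)$, so each $e^{sD}$ is an automorphism of the group. Along the curve $s\mapsto(x_1*e^{sD}\hat x_i)_i$, each $u_{ij}$ becomes $e^{sD}u_{ij}$. Differentiating $U$ at $s=0$ gives
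\begin{align*}
\sum_i(\nabla_iU)^TE(x_1)^TD\hat x_i=\sum_{\{i,j\}\in\mathcal E}u_{ij}^TDu_{ij}\ge2U.
\end{align*}
On bounded sets $\|\hat x_i\|=O(\sqrt U)$, so $\sqrt U=O(\|\nabla U\|)$. The reverse bound is immediate from the formula for $\nabla_iU$.

The $B_i$'s are bounded along the trajectory, so $\|\dot\x\|$, $\|\nabla U\|$, and $\sqrt U$ are again within constant factors of one another. Now \eqref{eq:Udot} gives \eqref{eq:speed}, and hence \eqref{eq:exact}, for the given instance. Finally, if $\nabla^2f_i\le\Theta I$, then $\|T_i(x)\|\le(\Theta+\|S_i\|)\|x-x_i(0)\|$. For a fixed algorithm, all the constants then depend only on $\theta$, $\Theta$, and a bound on $\|\x(0)\|$, as Definition~\ref{def:exact} requires.
\end{proof}

The examples below show that the dimensions in Corollary~\ref{cor:zgs} are sharp.

\begin{example}\label{exa:heis}
Let $n=3$, $\kappa_i=0$, and $\beta(u,v)=(0,0,u_1v_2-u_2v_1)$, the Heisenberg bracket. Writing $x_i=(x_{i1},x_{i2},x_{i3})$, we have
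\begin{align*}
W(x_i)=\begin{bmatrix}1&0&x_{i2}\\0&1&-x_{i1}\\0&0&1\end{bmatrix},\qquad
B_i=\nabla^2f_i(x_i)-\partial_3f_i(x_i)\begin{bmatrix}0&-1&0\\1&0&0\\0&0&0\end{bmatrix}.
\end{align*}
Started at the local minimizers, algorithm \eqref{eq:globalalg} solves every instance of \eqref{eq:problem} while maintaining
\begin{align*}
\sum_i(\partial_1f_i+x_{i2}\partial_3f_i)=\sum_i(\partial_2f_i-x_{i1}\partial_3f_i)=\sum_i\partial_3f_i=0.
\end{align*}
By Corollary~\ref{cor:zgs}, its gradient sum does not stay at zero. Nor is this law the zero gradient sum in other coordinates, because the three vector fields along which the $f_i$'s are differentiated do not commute. The same bracket works for every $n\ge3$.\hfill$\blacksquare$
\end{example}

\begin{example}\label{exa:twist}
Let $n\ge2$ and $\beta=0$, and take skew-symmetric $S_i$'s that sum to zero but are not all zero. Starting from $\nabla f_i(x_i(0))=S_ix_i(0)$, the algorithm $\dot x_i=(\nabla^2f_i(x_i)-S_i)^{-1}\sum_{j\in\cN_i}(x_j-x_i)$ is globally exact and maintains $\sum_i\nabla f_i(x_i)=\sum_iS_ix_i$. So the initialization in Corollary~\ref{cor:zgs}(i) cannot be left free.\hfill$\blacksquare$
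\end{example}

\begin{example}\label{exa:cross}
The cross product on $\R^3$ is admissible, since $v^T(v+x\times v)=\|v\|^2$, but it is not nilpotent. Theorem~\ref{thm:local} gives a locally exact algorithm with this bracket. We do not know whether there is a globally exact one.\hfill$\blacksquare$
\end{example}

\section{Conclusion}\label{sec:concl}

In this paper, we have determined the conservation laws of analytic, locally exponentially convergent memoryless algorithms for distributed convex optimization. For nodes that start at their own minimizers, the zero gradient sum is necessary in dimensions one and two. In higher dimensions it is one member of a family indexed by admissible brackets. Every member is realized by a locally convergent algorithm, and every translation-invariant member by a globally convergent one. It remains open which of the other members allow global convergence, and whether the classification survives without analyticity or when neighbors also exchange gradients.

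\begin{thebibliography}{99}

\bibitem{Yang19} T.~Yang, X.~Yi, J.~Wu, Y.~Yuan, D.~Wu, Z.~Meng, Y.~Hong, H.~Wang, Z.~Lin, and K.~H. Johansson, ``A survey of distributed optimization,'' {\em Annual Reviews in Control}, vol.~47, pp.~278--305, 2019.

\bibitem{Kia15} S.~S. Kia, J.~Cort\'es, and S.~Mart\'inez, ``Distributed convex optimization via continuous-time coordination algorithms with discrete-time communication,'' {\em Automatica}, vol.~55, 2015.

\bibitem{Qu18} G.~Qu and N.~Li, ``Harnessing smoothness to accelerate distributed optimization,'' {\em IEEE Transactions on Control of Network Systems}, vol.~5, no.~3, pp.~1245--1260, 2018.

\bibitem{LuTang} J.~Lu and C.~Y. Tang, ``Zero-gradient-sum algorithms for distributed convex optimization: The continuous-time case,'' arXiv:1104.5422, 2011.

\bibitem{LuGossip} J.~Lu, C.~Y. Tang, P.~R. Regier, and T.~D. Bow, ``Gossip algorithms for convex consensus optimization over networks,'' {\em IEEE Transactions on Automatic Control}, vol.~56, no.~12, 2011.

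\bibitem{Chen16} W.~Chen and W.~Ren, ``Event-triggered zero-gradient-sum distributed consensus optimization over directed networks,'' {\em Automatica}, vol.~65, 2016.

\bibitem{Shi12} G.~Shi, A.~Proutiere, and K.~H. Johansson, ``Distributed optimization: Convergence conditions from a dynamical system perspective,'' arXiv:1210.6685, 2012.

\bibitem{Sundararajan19} A.~Sundararajan, B.~Van Scoy, and L.~Lessard, ``A canonical form for first-order distributed optimization algorithms,'' in {\em Proc. American Control Conference}, 2019, pp.~4075--4080.

\bibitem{VanScoy22} B.~Van Scoy and L.~Lessard, ``A universal decomposition for distributed optimization algorithms,'' arXiv:2206.07096, 2022.

\bibitem{Cortes08} J.~Cort\'es, ``Distributed algorithms for reaching consensus on general functions,'' {\em Automatica}, vol.~44, no.~3, 2008.

\bibitem{Aczel66} J.~Acz\'el, {\em Lectures on Functional Equations and Their Applications}. Academic Press, 1966.

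\bibitem{Lin74} C.-T. Lin, ``Structural controllability,'' {\em IEEE Transactions on Automatic Control}, vol.~19, no.~3, 1974.

\bibitem{Sarlette10} A.~Sarlette, S.~Bonnabel, and R.~Sepulchre, ``Coordinated motion design on Lie groups,'' arXiv:0807.4416, 2008.

\bibitem{Kraisler23} S.~Kraisler, S.~Talebi, and M.~Mesbahi, ``Consensus on Lie groups for the Riemannian center of mass,'' arXiv:2308.08054, 2023.

\bibitem{Ovsienko} V.~Ovsienko and S.~Tabachnikov, ``On fibrations with flat fibers,'' arXiv:1203.3709, 2012.

\end{thebibliography}

\end{document}
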